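# Efficient Agnostic Learning with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a reject option may decline to predict and pay $1/2-p$, slightly less than the cost of a random guess. This option is known to reduce the number of examples and labels needed for agnostic learning. However, the known agnostic algorithms minimize the zero–one loss, and it has been open whether they have efficient counterparts. Even for halfspaces under the Gaussian distribution on $\mathbb R^d$, the fastest known route to risk $\mathrm{OPT}+\varepsilon$ in high dimension ignores the option and takes time $d^{O(1/\varepsilon^2)}$.

We show that, for arbitrary labels and $\varepsilon\le p$, time $d^{O(1/p^2)}\mathrm{poly}(1/\varepsilon)$ suffices for homogeneous halfspaces and time $d^{O(\log(2p/\varepsilon)/p^2)}$ suffices for general halfspaces. Statistical query lower bounds match both exponents up to constant factors when $p$ and $\varepsilon/p$ are below absolute constants. In the homogeneous case, the algorithm's example and label counts grow nearly linearly in $1/\varepsilon$ and $\log(1/\varepsilon)$, respectively. We also give a quasi-polynomial algorithm for low-dimensional convex sets of constant volume, and show that the volume condition is necessary. As an application without abstention, intersections of a fixed number of halfspaces with constant volume can be learned under Massart noise in quasi-polynomial time.

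## 1 Introduction

Agnostic learning asks for a classifier whose error is within $\varepsilon$ of the best in a given class, with no assumption on the labels. This is expensive even for halfspaces under the Gaussian distribution. Polynomial regression takes time $d^{O(1/\varepsilon^2)}$ (Kalai et al., 2008; Diakonikolas et al., 2010), and statistical query algorithms cannot improve the order of the exponent (Diakonikolas et al., 2021b). One way to relax the problem is the model of Chow (1970), in which the classifier may abstain at cost $1/2-p$. Any fixed $p>0$ brings the sample complexity down to nearly $1/\varepsilon$ (Bousquet and Zhivotovskiy, 2021). For classes with bounded disagreement coefficient, it also makes the label complexity polylogarithmic (Puchkin and Zhivotovskiy, 2021).

These results do not say whether the reject option saves *computation*. Their algorithms start from an empirical risk minimizer and abstain where it disagrees with another nearly optimal classifier. Finding that first minimizer is the hard problem we would like to avoid. Efficient constant-factor approximations cannot replace it, because when the optimal error is large they need not return anything close to an optimal classifier.

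In this work, we answer the computational question for Gaussian halfspaces. We solve a convex program whose solution either already competes with the best classifier or is close to it *as a function*. In the second case, the solution supplies labels with very little noise, however noisy the true labels are. We use those labels to choose the features of the next program. The contributions, by section, are the following.

1. In Section 3.1, we give an algorithm for halfspaces with threshold at most $T$ that runs in time $d^{O((1+T^2)/p^2)}\mathrm{poly}(1/\varepsilon)$ (Theorem 2). It retains the known savings in examples and labels as functions of $\varepsilon$. For arbitrary thresholds, the time is $d^{O(\log(2p/\varepsilon)/p^2)}$ (Corollary 3).
2. In Section 3.2, we treat convex sets that depend on $k$ directions and have Gaussian volume at least $\gamma$. For fixed $k,\gamma,p$, the running time is quasi-polynomial (Theorem 4).
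3. In Section 4, we prove statistical query lower bounds that match both halfspace exponents and show that the volume condition cannot be dropped (Theorem 5). We then apply Theorem 4 to Massart noise (Corollary 6).

**Related work on the reject option.** Convex surrogates for Chow's risk were studied by Bartlett and Wegkamp (2008). Surrogate bounds compare with the Bayes rule and therefore involve an approximation error. Zhu and Nowak (2022) obtain oracle-efficient active learning when a given class models the regression function. Neu and Zhivotovskiy (2020) prove fast rates online. The closest works to ours are those of Bousquet and Zhivotovskiy (2021) and Puchkin and Zhivotovskiy (2021). We take from them the observation that abstention makes the risk behave like a strongly convex loss, together with the use of midpoints, which goes back to Audibert (2007) and Mendelson (2019).

**Learning under Gaussian marginals.** Error $O(\mathrm{OPT})+\varepsilon$ is achievable for halfspaces in polynomial time (Awasthi et al., 2017; Diakonikolas et al., 2018, 2022b), and we use such a learner as a subroutine. Polynomial regression in a band is due to Daniely (2015), who obtains error $(1+\mu)\mathrm{OPT}+\varepsilon$ on the sphere; Diakonikolas et al. (2021a) give a proper Gaussian version. For constant $\mathrm{OPT}$, these guarantees leave a constant excess error. The best known additive guarantees for functions of several halfspaces have exponents of order at least $1/\varepsilon^2$ (Pesenti et al., 2026; Tikhonov and Vasilyan, 2026).

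Our second algorithm uses the gradient covariance matrix, as in Diakonikolas et al. (2021a), and grows a subspace iteratively, as in Diakonikolas et al. (2025). Those analyses allow subspaces of dimension $\mathrm{poly}(1/\varepsilon)$. Ours have polylogarithmic dimension.

## 2 Notation and Preliminaries

The learner observes i.i.d. examples $(x,y)\in\mathbb R^d\times\{-1,1\}$, where $d\ge2$. Throughout, $p\in(0,1/2]$ and $\varepsilon,\delta\in(0,1/2)$.

**Assumption (Gaussian marginal).** The law of $x$ is $N(0,I_d)$. The conditional law of $y$ is arbitrary.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_r$ for the Gaussian $L^r$ norm. The orthogonal projection onto $V$ is $\Pi_V$. Running time counts real arithmetic operations. An active learner sees $x$ and then decides whether to request $y$. Gaussian points that the learner generates itself do not count as examples.

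**Classifiers and risk.** A function $a:\mathbb R^d\to[-1,1]$ represents the rule that predicts $\operatorname{sign}a(x)$ with probability $|a(x)|$ and otherwise abstains. Its risk is
$$\mathrm{err}_p(a)=\tfrac12-\tfrac12\mathbb E[y\,a(x)]-p\,\mathbb E[1-|a(x)|].$$
For a $\{-1,1\}$-valued $f$, this equals $\mathrm{err}(f)=\Pr(f(x)\ne y)$.

Randomization is only a convenience. Split $\mathbb R^d$ into $\lceil\varepsilon^{-2}\log(1/\delta)\rceil$ slabs of equal mass. Draw an independent uniform level in $[0,1]$ for each slab, and predict exactly when $|a(x)|$ exceeds that level. By Hoeffding's inequality, this deterministic rule has risk at most $\mathrm{err}_p(a)+\varepsilon$ with probability at least $1-\delta$.

**Benchmark classes.** Let $\mathcal H_T$ consist of the halfspaces $\operatorname{sign}(w\cdot x-t)$ with $|w|=1$ and $|t|\le T$. For two halfspaces, put $\Delta(f,f')=|w-w'|+|t-t'|$.

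Let $\mathcal K(k,\gamma)$ consist of the functions $2\cdot\mathbf 1\{Wx\in K\}-1$, where $W\in\mathbb R^{k\times d}$ has orthonormal rows and $K\subseteq\mathbb R^k$ is closed and convex with Gaussian measure at least $\gamma$. For $k\le d$, this includes every intersection of $k$ halfspaces with measure at least $\gamma$.

**Known results.** We use the following facts.

- **(F1) Weighted Jackson inequality** (Freud, 1977; see Lubinsky, 2007). For absolutely continuous $F:\mathbb R\to\mathbb R$ and $D\ge1$, some polynomial $q$ of degree at most $D$ satisfies $\|F-q\|_1\le CD^{-1/2}\|F'\|_1$, with $C$ absolute.
- **(F2) Hypercontractivity.** Every polynomial of degree at most $D$ satisfies $\|q\|_2\le3^D\|q\|_1$.
- **(F3) Constant-factor learning** (Diakonikolas et al., 2018, 2022b). There is an absolute $C_1\ge1$ and a $\mathrm{poly}(d,1/\alpha,\log(1/\delta))$-time algorithm with the following guarantee. Under a Gaussian marginal and arbitrary labels, with probability at least $1-\delta$ it returns a halfspace of error at most $C_1\mathrm{OPT}+\alpha$. Here $\mathrm{OPT}$ is the infimum of the error over all halfspaces.
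- **(F4) Boundaries of convex sets** (Ball, 1993). A convex set in $\mathbb R^k$ has Gaussian surface area at most $4k^{1/4}$. Integrating over its parallel sets, the points within distance $r$ of its boundary have measure at most $8k^{1/4}r$.

Let $q_t$ be a best $L^1$ approximation of degree at most $D$ to $\operatorname{sign}(\cdot-t)$. Then $\|q_t\|_1\le2$. Applying (F1) to ramps that converge to this step, and using (F2), gives an absolute $C_0\ge1$ such that
$$\|\operatorname{sign}(\cdot-t)-q_t\|_1\le \frac{C_0\varphi(t)}{\sqrt D},\qquad \|q_t\|_2\le2\cdot3^D.\tag{1}$$

## 3 Learning with a Reject Option

Both algorithms are built on one convex program. Write $[q]$ for $q$ clipped to $[-1,1]$, and define
$$\ell(q,y)=-y[q]+p[q]^2+2(|q|-1)_+,\qquad \mathcal L(q)=\mathbb E\,\ell(q(x),y).$$
We measure a classifier $a$ against a binary classifier $f$ by
$$G(a,f)=\mathrm{err}_p(a)-\mathrm{err}(f)+\frac p4\,\mathbb E(a-f)^2 .$$
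If $G(a,f)$ is small and $a$ does not beat $f$, then $a$ is close to $f$.

**Proposition 1.** *The loss $\ell$ is convex and $2$-Lipschitz in $q$. Let $(x,y)$ have any law, let $\mathcal Q$ be a convex set of integrable functions, and let $\hat q\in\mathcal Q$ satisfy $\mathcal L(\hat q)\le\inf_{\mathcal Q}\mathcal L+\alpha$. Then every binary $f$ satisfies*
$$G([\hat q],f)\le\inf_{q\in\mathcal Q}\mathbb E|q-f|+\alpha .$$

The proof is in Appendix A.

We write $\mathrm{Regress}(\mathcal F,B,\alpha)$ for the following procedure. It takes $\mathcal Q$ to be the $L^2$ ball of radius $B\ge1$ in a linear space $\mathcal F$, finds such a $\hat q$, and returns $[\hat q]$.

If $\mathcal F$ has an explicit orthonormal basis of size $N$, then $O(B^2N\alpha^{-2}\log(1/\delta))$ examples and polynomial time suffice for success probability $1-\delta$. Indeed, stochastic subgradients have second moment at most $4N$, so averaged projected stochastic gradient descent has expected suboptimality $O(B\sqrt{N/n})$ after $n$ steps. We repeat it $O(\log(1/\delta))$ times and validate by medians of means, using $\mathbb E\ell^2\le4B^2$.

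### 3.1 Halfspaces

Algorithm 1 alternates between two steps. It runs Regress in a band around the current halfspace. It then fits the next halfspace to *the predictions just obtained* and halves the width of the band. A final pass selects among the classifiers from all rounds.

> **Algorithm 1: Halfspaces with a reject option**
>
> **Input:** $T,p,\varepsilon,\delta$.
>
> **Set:** $\gamma=\Phi(-T)$, $\eta=1/(750C_1)$, $J=\lceil\log_2(1/\varepsilon)\rceil$, $\rho_j=2^{-j}$, and
> $$D=\Big\lceil\Big(\frac{C_0(1+T)}{\eta p}\Big)^2\Big\rceil,\qquad M=\Big\lceil\frac{13(1+T)^2}{\eta p\gamma}\Big\rceil .$$
> Choose any $f_0\in\mathcal H_0$. For $j=0,\dots,J$, with $f_j=\operatorname{sign}(w_j\cdot x-t_j)$:
>
> 1. **Localize.** If $j=0$, let $S_0=\mathbb R^d$ and let $\mathcal F_0$ be the polynomials of degree at most $D$. Otherwise, cut $S_j=\{|w_j\cdot x-t_j|\le M\rho_j\}$ into $2M^2$ slabs of width $\rho_j/M$. Let $\mathcal F_j$ consist of the functions that, on each slab, are polynomials of degree at most $D$ in the component of $x$ orthogonal to $w_j$.
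> 2. **Regress.** Run $\mathrm{Regress}(\mathcal F_j,2\cdot3^D,M^{-2})$ under the law conditioned on $S_j$. Let $a_j$ equal the result on $S_j$ and $f_j$ elsewhere.
> 3. **Recenter.** Run (F3) with accuracy $\eta\gamma\rho_j$ on Gaussian points labeled by $\operatorname{sign}a_j$, obtaining $f_{j+1}$. Reset $f_{j+1}=f_j$ if $f_{j+1}\notin\mathcal H_{T+1}$, or if $j\ge1$ and $\Delta(f_{j+1},f_j)>2\rho_j$.
>
> **Select:** Start with $\hat a=a_J$. For $j=J-1,\dots,0$, estimate $\mathrm{err}_p(a_j)-\mathrm{err}_p(\hat a)$ to within $\rho_j/(2M)$. If the estimate is at most $-\rho_j/(2M)$, set $\hat a=a_j$.
>
> **Return** $\hat a$.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 returns $\hat a$ with*
$$\mathrm{err}_p(\hat a)\le\inf_{f\in\mathcal H_T}\mathrm{err}(f)+\varepsilon$$
*and uses the following resources, where $D=O((1+T^2)/p^2)$ and $J=\lceil\log_2(1/\varepsilon)\rceil$:*

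- *time $d^{O(D)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$;*
- *$d^{O(D)}\,\varepsilon^{-1}\log(J/\delta)$ examples;*
- *the labels of $d^{O(D)}\,J\log(J/\delta)$ of those examples.*

The full proof appears in Appendix A.

To see why the degree does not depend on $\varepsilon$, take $T=0$ and suppose that $f_j$ is at distance $\rho$ from the best halfspace $f$. The band features approximate $f$ with error $O(\rho/\sqrt D)$. By Proposition 1, either $a_j$ beats $f$, or its sign differs from $f$ on a set of mass $O(\rho/(p\sqrt D))$. When $D$ is a large multiple of $1/p^2$, this is small enough to absorb the constant lost in (F3), so the next halfspace is within $\rho/2$ of $f$.

Halfspaces with very large thresholds are already handled by round $0$. This gives the next result, also proved in Appendix A.

**Corollary 3 (General halfspaces).** *Let $\varepsilon\le p$ and run Algorithm 1 with $T=\sqrt{2\log(2p/\varepsilon)}$. With probability at least $1-\delta$, it runs in time $d^{O(\log(2p/\varepsilon)/p^2)}\mathrm{polylog}(1/\delta)$ and satisfies $\mathrm{err}_p(\hat a)\le\mathrm{err}(f)+\varepsilon$ for every halfspace $f$.*

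**Remark.** Replacing abstentions by random guesses increases the risk by at most $p$. At $p=\varepsilon$, Corollary 3 therefore recovers the classical bound $d^{O(1/\varepsilon^2)}$ for agnostic learning.

### 3.2 Convex Sets: A Subspace Learner

For convex sets, we keep a subspace $V$ in place of the current halfspace. Write $x=u+z$ with $u\in V$ and $z\in V^\perp$. Define the noise operator in the directions of $V^\perp$ by
$$U_\theta F(x)=\mathbb E_\xi F(u+z\cos\theta+\xi\sin\theta),$$
where $\xi$ is standard Gaussian on $V^\perp$. Algorithm 2 enlarges $V$ by the directions along which the smoothed predictions vary most.

> **Algorithm 2: Convex sets with a reject option**
>
> **Input:** $k,\gamma,p,\varepsilon,\delta$.
>
> **Set:** $\zeta=\varepsilon\gamma/10^4$, $R=2\sqrt{k+\log(1/\zeta)}$, $\Lambda=2048k^{3/4}R^2/\gamma$, $\theta=1/(400\Lambda)$, $\sigma=(\zeta/k)^2/100$, and
> $$D=\lceil2(p\theta)^{-2}\log(1/\zeta)\rceil,\qquad J=\lceil20k^2\theta^{-2}\log(2/\sigma^2)\rceil .$$
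> Start with $V=\{0\}$. For $j=0,\dots,J$:
>
> 1. **Partition.** Cut a box in $V$ of measure at least $1-\zeta^2/4$ into cubes of diameter at most $\zeta^2/(32k^{1/4})$. Its complement is one more cell. Let $\mathcal F$ consist of the functions that, for $u$ in each cell, are polynomials of degree at most $D$ in $z$.
> 2. **Regress.** Let $a_j=\mathrm{Regress}(\mathcal F,1,\zeta)$.
> 3. **Enlarge.** With $H=U_\theta a_j$, compute a symmetric estimate $\hat\Sigma$ of $\Sigma=\mathbb E[\nabla_zH\,\nabla_zH^\top]$ on $V^\perp$, with operator norm error at most $\varepsilon/k$. Add its top $\lceil12k/\theta^2\rceil$ eigenvectors to $V$, or all of them if there are fewer.
>
> **Return** the $a_j$ of least estimated risk, estimating each risk to within $\varepsilon/8$.

**Theorem 4.** *Let $L=\log(1/(\varepsilon\gamma))$. With probability at least $1-\delta$, Algorithm 2 returns $\hat a$ with*
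$$\mathrm{err}_p(\hat a)\le\inf_{f\in\mathcal K(k,\gamma)}\mathrm{err}(f)+\varepsilon .$$
*Its running time is $d^{O(D)}\exp(\mathrm{poly}(k,L,1/\gamma))\,\mathrm{polylog}(1/\delta)$, where*
$$D=O\!\left(\frac{k^{3/2}(k+L)^2L}{p^2\gamma^2}\right).$$

Appendix B contains the proof and its supporting lemmas.

The geometric step shows that the noise sensitivity of $f$ along $V^\perp$ is small *relative to the variance of $f$ that $V$ leaves unexplained*. Both sides of this comparison shrink together. As a result, the progress made in a round does not deteriorate as $V$ improves, and for fixed $k$ and $\gamma$ polylogarithmically many rounds suffice.

## 4 Lower Bounds and Applications

We now show how far the exponents above can be improved, and then give a consequence for classifiers that never abstain.

### 4.1 Optimality of the Exponents

A statistical query (SQ) algorithm accesses the data by submitting functions $\psi(x,y)\in[-1,1]$ and receiving $\mathbb E\psi$ up to an adversarial error $\tau$.

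**Theorem 5.** *There is an absolute constant $C$ for which the following holds. Suppose an SQ algorithm makes $m$ queries of tolerance $\tau$. Suppose also that, for every conditional law of $y$, it returns with probability at least $2/3$ a classifier $a$ with $\mathrm{err}_p(a)\le\inf_{f\in\mathcal C}\mathrm{err}(f)+\varepsilon$. In each case below, if $d\ge CD^2$, then $m/\tau^2\ge d^{D/4}/3$.*

*(i) $\mathcal C=\mathcal H_T$, $p\le1/600$, $\varepsilon\le p\,\Phi(-T)/2$, and $D=\lfloor(1+T)^2/(600p)^2\rfloor$.*

*(ii) $\mathcal C=\mathcal K(1,\gamma)$, $p\le1/8$, $\gamma\le1/10$, $\varepsilon\le\gamma/10$, and $D=\lfloor1/(100\gamma^2)\rfloor$.*

The proof is in Appendix C.

Part (i) matches the exponent in Theorem 2. For general halfspaces and $\varepsilon\le p/4$, choose $T$ with $\Phi(-T)=2\varepsilon/p$. Then $D=\Theta(\log(2p/\varepsilon)/p^2)$, which matches Corollary 3.

Part (ii) shows that the factor $\gamma^{-2}$ in the exponent of $d$ in Theorem 4 is necessary. Its hard instances are slabs. Taking $\gamma=10\varepsilon$ therefore shows that unrestricted intersections of two halfspaces have SQ complexity $d^{\Omega(1/\varepsilon^2)}$ even with a reject option.

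### 4.2 Massart Noise

Labels have Massart noise with respect to $f$ if the conditional probability of $y\ne f(x)$ is bounded away from $1/2$ from above. A single general halfspace can be learned in this model in quasi-polynomial time (Diakonikolas et al., 2022a). For intersections of $k\ge2$ halfspaces, the best earlier bound we know is the agnostic one, $d^{\tilde O(\log k/\varepsilon^2)}$ (Pesenti et al., 2026).

**Corollary 6.** *Let $f\in\mathcal K(k,\gamma)$ and suppose $\Pr(y\ne f(x)\mid x)\le1/2-2p$ almost surely. Run Algorithm 2 with accuracy $p\varepsilon$. With probability at least $1-\delta$, its output satisfies $\Pr(\operatorname{sign}\hat a\ne f)\le\varepsilon$. For fixed $k,\gamma,p,\delta$, the running time is*
$$d^{O(\log^3(1/\varepsilon))}\exp(\mathrm{polylog}(1/\varepsilon)).$$

The short proof is in Appendix C.

## 5 Conclusion

We showed that a reject option changes the computational complexity of agnostic learning. For Gaussian halfspaces, the exponent $1/\varepsilon^2$ becomes $1/p^2$ in the homogeneous case and $\log(2p/\varepsilon)/p^2$ in general, and SQ algorithms cannot improve either order. Several questions remain. First, our lower bounds concern only SQ algorithms, and it would be useful to derive them from lattice assumptions. Second, we have not determined the dependence on $k$ or the power of $\log(1/\varepsilon)$ in Theorem 4. Finally, our proofs use Gaussian structure, and the corresponding problem on the Boolean cube is not resolved here.

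## Appendix A: Deferred Proofs for Halfspaces

**Additional notation.** For a halfspace with threshold $t$, let $g=\Phi(-|t|)$ be the mass of its smaller side. The standard bounds on the Mills ratio give
$$\frac{(1+|t|)\,g}{2.3}\le\varphi(t)\le(1+|t|)\,g.\tag{2}$$

### A.1 Proof of Proposition 1

Let $h(q)=[q]^2+2(|q|-1)_+$. This function is convex, with derivative $2[q]$. The difference $\ell(q,y)-p\,h(q)$ is piecewise linear with successive slopes $-(2-2p)$, $-y$ and $2-2p$, so it is convex too. Hence $\ell$ is convex. Its slopes lie in $[-2,2]$.

Consider $\frac12h(q)+\frac12h(1)-h(\frac{q+1}2)$. It is nonnegative, equals $(q-1)^2/4$ on $[-1,1]$, and is nonincreasing on $(-\infty,1]$. It is therefore always at least $([q]-1)^2/4$. By symmetry, for $f\in\{-1,1\}$,
$$\ell\Big(\frac{q+f}2,y\Big)\le\frac{\ell(q,y)+\ell(f,y)}2-\frac p4([q]-f)^2 .$$

Put $a=[\hat q]$ and take any $q\in\mathcal Q$. Since $(\hat q+q)/2\in\mathcal Q$, the Lipschitz bound and the last display give
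$$\mathcal L(\hat q)-\alpha\le\mathcal L\Big(\frac{\hat q+f}2\Big)+\mathbb E|q-f|\le\frac{\mathcal L(\hat q)+\mathcal L(f)}2-\frac p4\mathbb E(a-f)^2+\mathbb E|q-f|.$$
Finally, $1-a^2\le2(1-|a|)$ implies
$$2\big(\mathrm{err}_p(a)-\mathrm{err}(f)\big)\le\mathbb E[y(f-a)]-p\,\mathbb E(1-a^2)\le\mathcal L(\hat q)-\mathcal L(f).$$
Combining the last two displays proves the claim. ∎

### A.2 Supporting Lemmas

**Lemma 7.** *Let $f,f'$ be halfspaces, let $g>0$ be the mass of the smaller side of $f$, and let $\kappa=\Pr(f\ne f')$. Then $\kappa\le\Delta(f,f')$. If $\kappa\le g/10$, then $f'$ is nonconstant and $\Delta(f,f')\le15\kappa/g$.*

*Proof.* If $\kappa\le g/10$, then $f'$ cannot be constant. Let $\omega$ be the angle between $w$ and $w'$, and let $f''=\operatorname{sign}(w'\cdot x-t)$. Differentiating the bivariate normal distribution function in the correlation gives the classical identity
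$$\Pr(f\ne f'')=\frac1\pi\int_0^\omega\exp\Big(-\frac{t^2}2\big(1+\tan^2(s/2)\big)\Big)\,ds.\tag{3}$$
This is at most $\omega/\pi\le|w-w'|$. Also, $\Pr(f''\ne f')=|\Phi(t)-\Phi(t')|\le|t-t'|$. The first claim follows.

For the second claim, note that $|\Phi(t)-\Phi(t')|\le\kappa$. Every $s$ between $t$ and $t'$ thus has $\Phi(-|s|)\ge g/2$, and so $\varphi(s)\ge g/5$ by (2). Hence $|t-t'|\le5\kappa/g$.

Moreover, $\Pr(f\ne f'')\le2\kappa$. For $s\le1/(1+|t|)$, the integrand in (3) is at least $e^{-(t^2+1)/2}$. Using (2),
$$2\kappa\ge\sqrt{\frac2{\pi e}}\,\frac{\varphi(t)}{1+|t|}\min(\omega,1)\ge0.21\,g\min(\omega,1).$$
Since $\kappa\le g/10$, we get $\omega<1$, and then $|w-w'|\le\omega\le10\kappa/g$. ∎

We run each subroutine and each estimate of Algorithm 1 on fresh data, with failure probability $\delta/(10(J+1))$. In what follows we condition on the event that all of them succeed. This event does not depend on the comparator $f$.

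**Lemma 8.** *Let $f\in\mathcal H_T$. If $j=0$, or if $j\ge1$ and $\Delta(f,f_j)\le\rho_j$, then $G(a_j,f)\le2\eta pg\rho_j$.*

*Proof.* We have $g\ge\gamma$. By (2) and the choices of $D$ and $M$,
$$\frac{C_0\varphi(t)}{\sqrt D}\le\eta pg,\qquad\frac{13(1+T)^2}M\le\eta pg.\tag{4}$$
For $j=0$, apply Proposition 1 with the polynomial $q_t(w\cdot x)$, and use (1) and (4).

Now let $j\ge1$ and $\rho=\rho_j\le1/2$. Write $x=uw_j+z$ with $z\perp w_j$, and $w=w_j\cos\omega+v\sin\omega$ with $v\perp w_j$ a unit vector. Then $0\le\sin\omega\le\rho$ and $\cos\omega\ge1-\rho^2/2\ge7/8$. Since $G$ is an expectation, we can bound the contributions of $S_j$ and its complement separately.

*Inside the band.* For fixed $u$, the function $f(u,\cdot)$ is a halfspace in $z$ with threshold $s(u)=(t-u\cos\omega)/\sin\omega$. Computing the density of $w\cdot x$ at $t$ by conditioning on $u$ gives
$$\mathbb E\,\varphi(s(u))=\varphi(t)\sin\omega .$$
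By (1), the polynomials $q_{s(u)}(v\cdot z)$ therefore have average $L^1$ error at most $C_0\rho\varphi(t)/\sqrt D$. If $\omega=0$, each $f(u,\cdot)$ is constant and we use that constant.

In each slab, draw one representative $u'$ from the conditional law of $u$, and use its polynomial on the whole slab. This defines a random $q\in\mathcal F_j$ whose conditional $L^2$ norm is at most $2\cdot3^D$. If $f(u,z)\ne f(u',z)$, then $|w\cdot x-t|\le\rho/M$, an event of probability at most $\rho/M$. Averaging over the representatives shows that some choice satisfies
$$\mathbb E\big[|q-f|\mathbf 1_{S_j}\big]\le\frac{C_0\rho\varphi(t)}{\sqrt D}+\frac{2\rho}M .$$
Apply Proposition 1 to the conditional law and multiply by $\Pr(S_j)\le M\rho$. The band contributes at most $C_0\rho\varphi(t)/\sqrt D+3\rho/M$ to $G(a_j,f)$.

*Outside the band.* Write $w\cdot x-t=(u-t_j)\cos\omega+Z$, where
$$Z=(v\cdot z)\sin\omega+(t_j-t)\cos\omega-t(1-\cos\omega).$$
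The variable $Z$ is independent of $u$, and $\mathbb EZ^2\le2(1+T)^2\rho^2$. If $f\ne f_j$ at a point outside $S_j$, then $M\rho<|u-t_j|\le2|Z|$. The density of $u$ is at most $0.4$, so this event has probability at most
$$1.6\,\mathbb E\big[|Z|\mathbf 1\{2|Z|>M\rho\}\big]\le\frac{3.2\,\mathbb EZ^2}{M\rho}\le\frac{6.4(1+T)^2\rho}M .$$
Outside $S_j$, the integrand of $G$ is at most $(1+p)\mathbf 1\{f\ne f_j\}$. This region thus contributes at most $10(1+T)^2\rho/M$. Adding the two contributions and using (4) completes the proof. ∎

**Lemma 9.** *The output satisfies $\mathrm{err}_p(\hat a)\le\mathrm{err}_p(a_j)+\rho_j/M$ for every $j$.*

*Proof.* A replacement occurs only when the true difference in risk is nonpositive, so the risk of $\hat a$ never increases. If $a_j$ is not adopted, the true difference at that step exceeds $-\rho_j/M$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Fix $f\in\mathcal H_T$. If some round has $\mathrm{err}_p(a_j)\le\mathrm{err}(f)-\rho_j/M$, then Lemma 9 gives $\mathrm{err}_p(\hat a)\le\mathrm{err}(f)$. Suppose that no round does. We show by induction that the hypothesis of Lemma 8 holds in every round.

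It holds for $j=0$. If it holds in round $j$, then
$$\frac p4\|a_j-f\|_2^2\le G(a_j,f)+\frac{\rho_j}M\le3\eta pg\rho_j .$$
Hence $\Pr(\operatorname{sign}a_j\ne f)\le\|a_j-f\|_2^2\le12\eta g\rho_j$. By (F3) and the triangle inequality, the halfspace produced in step 3 satisfies
$$\Pr(f_{j+1}\ne f)\le(12C_1+13)\eta g\rho_j\le g\rho_j/30 .$$
Lemma 7 gives $\Delta(f,f_{j+1})\le\rho_{j+1}$. In particular, neither reset condition applies, and the induction continues. Lemmas 8 and 9 at $j=J$ now give $\mathrm{err}_p(\hat a)\le\mathrm{err}(f)+3\eta pg\rho_J\le\mathrm{err}(f)+\varepsilon$.

It remains to count resources. We have $M\le2^{O(D)}$. Normalized slab indicators times Hermite polynomials form an orthonormal basis of $\mathcal F_j$ of size $d^{O(D)}$. Each regression therefore needs $d^{O(D)}\log(J/\delta)$ labeled points from $S_j$. The reset rule ensures $|t_j|\le T+1$, so $\Pr(S_j)\ge\rho_j\varphi(T+2)\ge2^{-O(D)}\rho_j$. Rejection sampling thus uses $d^{O(D)}\rho_j^{-1}\log(J/\delta)$ examples. Step 3 uses none.

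For $i>j\ge1$, the reset rule also ensures $\Delta(f_i,f_j)\le4\rho_j$. The functions $a_i$ and $a_j$ agree outside $S_i\cup S_j\cup\{f_i\ne f_j\}$, so Lemma 7 gives $\Pr(a_i\ne a_j)\le6M\rho_j$. This bound is trivial for $j=0$. By Bernstein's inequality, comparison $j$ needs $O(M^3\rho_j^{-1}\log(J/\delta))$ examples. Labels are needed only where the two classifiers differ, which is on $O(M^4\log(J/\delta))$ of them.

By Chernoff bounds, all these counts hold together with probability at least $1-\delta/2$. Summing over $j$ proves the theorem. ∎

*Proof of Corollary 3.* Theorem 2 covers $|t|\le T$, and its factor $\mathrm{poly}(1/\varepsilon)$ is absorbed by $d^{O(D)}$. For $|t|>T$, Proposition 1 in round $0$, together with (1) and Lemma 9, gives
$$\mathrm{err}_p(\hat a)-\mathrm{err}(f)\le\frac{C_0\varphi(T)}{\sqrt D}+\frac2M\le3\eta p\,e^{-T^2/2}\le\varepsilon .\qquad∎$$

## Appendix B: Deferred Proofs for Convex Sets

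**Additional notation.** Fix $f\in\mathcal K(k,\gamma)$, and replace $K$ by its intersection with the centered ball of radius $R$. By Gaussian concentration, this changes $f$ on a set of mass at most $\zeta$. From now on, $f$ and $K$ denote the truncated objects, so $K$ has measure at least $\gamma/2$. For a subspace $V$, put
$$\beta=\beta(V)=\|f-\mathbb E[f\mid u]\|_2^2 .$$

### B.1 Relative Noise Sensitivity

**Lemma 10.** *For every subspace $V$ and every $\omega\in[0,\pi/2]$,*
$$\|f-U_\omega f\|_1\le\Lambda\omega(\beta+\zeta).$$

*Proof.* Let $r=\gamma/(32k^{1/4})$. By (F4), the points within distance $r$ of $\partial K$ have mass at most $\gamma/4$. Hence $K$ contains a ball of radius $r$, whose center $c$ has $|c|\le R$. Let $\nu(b)$ be the outer normal, defined at almost every $b\in\partial K$, and let $\varphi_k$ be the Gaussian density on $\mathbb R^k$. Define
$$I(v)=\int_{\partial K}(v\cdot\nu(b))_+\,\varphi_k(b)\,db .$$
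Take $\xi\in V^\perp$ of length $s=r/(4R^2)$, and put $v=W\xi$. We bound
$$P_\xi=\Pr\big(f(x)=1,\ f(x+\xi)=-1\big)$$
from both sides.

*Lower bound.* Parametrize $K$ by $X=b-\lambda(b-c)$, with $b\in\partial K$ and $\lambda\in[0,1)$. The Jacobian is $(1-\lambda)^{k-1}h(b)$, where $h(b)=(b-c)\cdot\nu(b)\ge r$. If $\lambda<(v\cdot\nu(b))_+/h(b)$, then $(X+v-b)\cdot\nu(b)>0$, so $X+v\notin K$.

Every such $\lambda$ is at most $1/(4R^2)\le1/(16k)$, so $(1-\lambda)^{k-1}\ge15/16$. Convexity of the squared norm gives $|X|^2\le|b|^2+\lambda R^2\le|b|^2+1/4$, so $\varphi_k(X)\ge e^{-1/8}\varphi_k(b)$. Integrating over these $(b,\lambda)$ yields $P_\xi\ge I(v)/2$.

*Upper bound.* Let $\mu=\Pr(f=-1\mid u)$. Then $\beta=4\,\mathbb E\mu(1-\mu)\ge2\,\mathbb E\min(\mu,1-\mu)$. The density of $z+\xi$ relative to that of $z$ is at most $e$ on $\{z':z'\cdot\xi\le1\}$. Also,
$$\Pr\big((z+\xi)\cdot\xi>1\big)\le e^{-1/(4s^2)}\le\zeta .$$
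Conditionally on $u$, the event defining $P_\xi$ thus has probability at most $\min(1-\mu,\,e\mu+\zeta)$. It follows that $P_\xi\le2(\beta+\zeta)$.

*Conclusion.* By homogeneity, $I(W\xi)\le4(\beta+\zeta)|\xi|/s$ for all $\xi\in V^\perp$. The vector $W\xi$ depends only on the projection of $\xi$ onto the range of $\Pi_{V^\perp}W^\top$, which has dimension at most $k$. For standard Gaussian $\xi$ on $V^\perp$, therefore,
$$\mathbb E\,I(W\xi)\le4\sqrt k\,(\beta+\zeta)/s .$$

We finish with the rotation argument of Pisier (1986). At each time, the point $x_\omega=u+z\cos\omega+\xi\sin\omega$ is standard Gaussian, and its velocity is independent of it and distributed as $\xi$. For smooth $F$ with bounded gradient, this gives
$$\mathbb E|F(x)-F(x_\omega)|\le\omega\,\mathbb E|\nabla F(x)\cdot\xi| .$$
Apply this to mollifications of $2\cdot\mathbf 1_K-1$, composed with $W$. The distributional gradient of $\mathbf 1_K$ is $-\nu\,db$, so in the limit
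$$\|f-U_\omega f\|_1\le2\omega\,\mathbb E\big[I(W\xi)+I(-W\xi)\big]\le\frac{16\sqrt k}s\,\omega(\beta+\zeta).$$
The coefficient $16\sqrt k/s$ equals $\Lambda$. ∎

### B.2 Progress in One Round

We condition on the success of all regressions and estimates, each run with failure probability $\delta/(3(J+1))$. Say that round $j$ *fails* if $\mathrm{err}_p(a_j)>\mathrm{err}(f)+\varepsilon/2$. Below, $V$ is the subspace at the start of the round.

**Lemma 11.** *If round $j$ fails, then $\beta\ge200\varepsilon$ and $\|a_j-f\|_2^2\le\beta/100$.*

*Proof.* Let $\bar f$ be the conditional expectation of $f$ given $z$ and the cell of $u$. Let $x'$ be obtained by resampling $u$ within its cell. If $f(x)\ne f(x')$, then $Wx$ is within $|x-x'|$ of $\partial K$. By (F4),
$$\|f-\bar f\|_2^2=2\Pr\big(f(x)\ne f(x')\big)\le2(\zeta^2/4+\zeta^2/4)=\zeta^2 .$$

We use a truncated noise operator, as in Pesenti et al. (2026). Let $P_D$ be the projection onto Hermite degree at most $D$ in $z$, and put $q=P_DU_{p\theta}\bar f$. Then $q\in\mathcal F$ and $\|q\|_2\le1$. The operator $U_{p\theta}$ multiplies degree $i$ by $\cos^i(p\theta)\le e^{-i(p\theta)^2/2}$. Hence, by Lemma 10,
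$$\|f-q\|_1\le\|f-U_{p\theta}f\|_1+\|(1-P_D)U_{p\theta}f\|_2+\|f-\bar f\|_2\le\frac{p\beta}{400}+3\zeta .$$
Proposition 1 gives $G(a_j,f)\le p\beta/400+4\zeta$. In a failing round, this implies
$$\frac\varepsilon4+\frac p4\|a_j-f\|_2^2\le\frac{p\beta}{400}.$$
Both claims follow, since $p\le1/2$. ∎

We measure progress by
$$\Gamma(V)=W\Pi_{V^\perp}W^\top+\sigma^2I_k,\qquad\text{for which}\qquad\sigma^{2k}\le\det\Gamma(V)\le2^k .$$

**Lemma 12.** *A failing round multiplies $\det\Gamma(V)$ by at most $1-\theta^2/(20k)$.*

*Proof.* Write $a=a_j$. By Lemmas 10 and 11,
$$\|f-U_\theta f\|_2^2\le2\|f-U_\theta f\|_1\le\frac{\beta+\zeta}{200}\le\frac\beta{100}.$$
Since $U_\theta$ is a contraction, $H=U_\theta a$ satisfies $\|H-f\|_2\le0.2\sqrt\beta$.

*The trace of $\Sigma$ is small.* We have $\|a-\mathbb E[a\mid u]\|_2\le1.1\sqrt\beta$. Expanding in Hermite polynomials of $z$,
$$\operatorname{tr}\Sigma\le\max_{i\ge1}\big(i\cos^{2i}\theta\big)\,\|a-\mathbb E[a\mid u]\|_2^2\le\frac{1.21\beta}{e\theta^2}\le\frac\beta{\theta^2}.\tag{5}$$

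*A relevant direction has large weight.* Let $A=\Pi_{V^\perp}W^\top$. Let $Y\subseteq V^\perp$ be spanned by the left singular vectors of $A$ whose singular values are at least $\sigma$, so that $\dim Y\le k$. Put $\tilde f=\mathbb E[f\mid\Pi_{V\oplus Y}x]$.

If $x'$ is obtained by resampling the component of $x$ orthogonal to $V\oplus Y$, then $\mathbb E|W(x-x')|^2\le2k\sigma^2$. With $r'=\zeta/(32k^{1/4})$, fact (F4) and Markov's inequality give
$$\|f-\tilde f\|_2^2=2\Pr\big(f(x)\ne f(x')\big)\le2\Big(8k^{1/4}r'+\frac{2k\sigma^2}{r'^2}\Big)\le\zeta\le\frac\beta{100}.$$
Let $\mathbb E_Y$ integrate out the component in $Y$. The operator $1-\mathbb E_Y$ is an orthogonal projection, and $\mathbb E_Y\tilde f=\mathbb E[f\mid u]$. Therefore
$$\|H-\mathbb E_YH\|_2\ge\|\tilde f-\mathbb E[f\mid u]\|_2-\|H-\tilde f\|_2\ge0.9\sqrt\beta-0.3\sqrt\beta .$$
The Gaussian Poincaré inequality along $Y$ now gives $\operatorname{tr}(\Pi_Y\Sigma)\ge\beta/3$. Hence some unit vector $w\in Y$ has $w^\top\Sigma w\ge\beta/(3k)$.

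*The added directions correlate with $w$.* Let $V^+$ be the span of the added eigenvectors. We claim that
$$|\Pi_{V^+}w|^2\ge\frac{\theta^2}{10k}.\tag{6}$$
This is immediate if $V^+=V^\perp$. Otherwise, note that the error of $\hat\Sigma$ is at most $\varepsilon/k\le\beta/(200k)$. By (5) and Weyl's inequality, all eigenvalues of $\hat\Sigma$ are at most $2\beta/\theta^2$, and those not selected are at most $\beta/(12k)+\beta/(200k)$. Thus
$$\frac\beta{3k}-\frac\beta{200k}\le w^\top\hat\Sigma w\le\frac{2\beta}{\theta^2}|\Pi_{V^+}w|^2+\frac\beta{12k}+\frac\beta{200k},$$
which proves (6).

*The determinant decreases.* Put $\Gamma=\Gamma(V)=A^\top A+\sigma^2I_k$. Then $\Gamma(V\oplus V^+)=\Gamma-A^\top\Pi_{V^+}A$. By the definition of $Y$, we can write $w=Ac$ with $|c|\le1/\sigma$. This gives $c^\top\Gamma c\le2$, while $c^\top A^\top\Pi_{V^+}Ac\ge\theta^2/(10k)$ by (6).

The matrix $\Gamma^{-1/2}A^\top\Pi_{V^+}A\,\Gamma^{-1/2}$ therefore has an eigenvalue at least $\theta^2/(20k)$. All its eigenvalues lie in $[0,1)$. The ratio of the two determinants is the product of one minus these eigenvalues, which proves the lemma. ∎

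### B.3 Proof of Theorem 4

If all $J+1$ rounds failed, Lemma 12 would give $\det\Gamma<2^k\exp(-J\theta^2/(20k))\le\sigma^{2k}$, which is impossible. So some round does not fail. Selection costs at most $\varepsilon/4$, and truncating $K$ costs at most $\zeta$. The total excess risk is at most $\varepsilon$. The success event does not depend on $f$, so the guarantee holds for the whole class.

For the running time, $\Lambda=O(k^{3/4}(k+L)/\gamma)$ gives the stated $D$. The dimension of $V$ never exceeds some $n=O(k^3\Lambda^4\log(k/\zeta))$. The number of cells is thus at most $(nk/\zeta)^{O(n)}=\exp(\mathrm{poly}(k,L,1/\gamma))$, and each cell carries $d^{O(D)}$ basis functions.

Finally, Gaussian integration by parts gives $\nabla_zH(x)=\cot\theta\;\mathbb E_\xi[a_j(x_\theta)\,\xi]$. Hence
$$\Sigma=\cot^2\theta\;\mathbb E\big[a_j(x_\theta)\,a_j(x'_\theta)\,\xi\xi'^\top\big],$$
where $x_\theta$ and $x'_\theta$ are formed from the same $x$ and independent $\xi,\xi'$. Each entry of the integrand has variance at most $\theta^{-4}$. Medians of means therefore produce $\hat\Sigma$ from $\mathrm{poly}(d,k,\Lambda,1/\varepsilon)\log(J/\delta)$ evaluations of $a_j$. ∎

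## Appendix C: Deferred Proofs from Section 4

### C.1 Proof of Theorem 5

We use the hidden-direction method of Diakonikolas et al. (2017) and the $L^1$ duality argument of Diakonikolas et al. (2021b). We center the labels at $-2p$, where predicting $-1$ and abstaining have equal cost.

For an interval $K\subseteq\mathbb R$, let $\gamma_K$ be its Gaussian measure. Let $e_D(K)$ be the $L^1$ distance from $\mathbf 1_K$ to the polynomials of degree at most $D$.

**Lemma 13.** *Let $D\ge1$, and suppose $(1-2p)e_D(K)-2p\gamma_K\ge2\varepsilon_0>0$. Suppose an SQ algorithm achieves excess risk $\varepsilon_0$, with probability at least $2/3$, against the classifiers $f_v(x)=2\cdot\mathbf 1_K(v\cdot x)-1$ with $|v|=1$. Then*
$$\frac m{\tau^2}+\frac1{4\varepsilon_0^2}\ge\frac23\Big(\frac d{D+1}\Big)^{(D+1)/2}.$$

*Proof.* By the Hahn–Banach theorem, there is $r:\mathbb R\to[-1,1]$ that is orthogonal to all polynomials of degree at most $D$ and has $\mathbb E[r\mathbf 1_K]=e_D(K)$. Put $r_v(x)=r(v\cdot x)$. Define laws $P_v$ and $P_0$ by
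$$\mathbb E_v[y\mid x]=-2p+(1-2p)r_v(x),\qquad\mathbb E_0[y\mid x]=-2p .$$
Under $P_v$,
$$\mathrm{err}(f_v)=\tfrac12-p-\big((1-2p)e_D(K)-2p\gamma_K\big)\le\tfrac12-p-2\varepsilon_0,$$
while every $a$ satisfies
$$\mathrm{err}_p(a)=\tfrac12-p+p\,\mathbb E[a+|a|]-\tfrac{1-2p}2\langle a,r_v\rangle\ge\tfrac12-p-\tfrac12|\langle a,r_v\rangle| .$$
Success therefore requires $|\langle a,r_v\rangle|\ge2\varepsilon_0$. For a query $\psi$, we have $\mathbb E_v\psi-\mathbb E_0\psi=(1-2p)\langle\tilde\psi,r_v\rangle$, where $\tilde\psi=(\psi(\cdot,1)-\psi(\cdot,-1))/2$.

The Hermite expansion of $r$ gives $|\langle r_v,r_{v'}\rangle|\le|v\cdot v'|^{D+1}$. Let $v$ be uniform on the sphere. The map $F\mapsto(\langle F,r_v\rangle)_v$, composed with its adjoint, has kernel $\langle r_v,r_{v'}\rangle$. By the Schur test, every $F$ with $\|F\|_2\le1$ satisfies
$$\mathbb E_v\langle F,r_v\rangle^2\le\mathbb E|v_1|^{D+1}\le\Big(\frac{D+1}d\Big)^{(D+1)/2}=:\lambda .$$

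Let the oracle answer $\mathbb E_0\psi$ whenever that answer is valid. Fix the algorithm's randomness. The queries and the output along the path of these answers do not depend on $v$. By Markov's inequality, the run leaves this path with probability at most $m\lambda/\tau^2$, and the output on the path succeeds with probability at most $\lambda/(4\varepsilon_0^2)$. Averaging over the algorithm's randomness, these two bounds must sum to at least $2/3$. ∎

**Lemma 14.** *Let $D\ge1$ and $\omega=10\sqrt D$. For every $t$ and every interval $K$, with $s\sim N(0,1)$,*
$$e_D(K)\ge\mathbb E\big[\sin(\omega(s-t))\mathbf 1_K(s)\big]-2\gamma_Ke^{-25D}.$$

*Proof.* The $i$-th normalized Hermite coefficient of $\sin(\omega(\cdot-t))$ has square at most $e^{-\omega^2}\omega^{2i}/i!$. The sum of these bounds over $i\le D$ is a Poisson tail probability, and is at most $e^{D-\omega^2(1-1/e)}\le e^{-62D}$.

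A best approximation $q$ to $\mathbf 1_K$ has $\|q\|_1\le2\gamma_K$, so $\|q\|_2\le2\gamma_K3^D$ by (F2). Its inner product with the sine is thus at most $2\gamma_Ke^{-25D}$. The inner product of $\mathbf 1_K-q$ with the sine is at most $e_D(K)$. ∎

*Proof of Theorem 5.* For (i), take $K=[T,\infty)$. Since $p\le1/600$, we have $D\ge\max(1,T^2)$, and so $\omega\ge2(2+T)$. Integrating by parts twice, and using $\int_T^\infty|\varphi''|\le(2+T)\varphi(T)$, we obtain
$$\int_T^\infty\sin(\omega(s-T))\varphi(s)\,ds\ge\frac{\varphi(T)}\omega-\frac{(2+T)\varphi(T)}{\omega^2}\ge\frac{\varphi(T)}{20\sqrt D}.$$
Lemma 14 and (2) now give
$$e_D(K)\ge\frac{\varphi(T)}{40\sqrt D}\ge\frac{(1+T)\gamma_K}{92\sqrt D}\ge6p\gamma_K .$$
Lemma 13 therefore applies with $\varepsilon_0=p\,\Phi(-T)/2\ge\varepsilon$.

For (ii), take $K=[0,\pi/\omega]$. Then $\gamma_K\ge\varphi(\pi/10)\,\pi/\omega\ge\gamma$, so each $f_v$ belongs to $\mathcal K(1,\gamma)$. Also $\gamma_K\le\varphi(0)\pi/\omega$, which gives
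$$\mathbb E[\sin(\omega s)\mathbf 1_K(s)]\ge\frac{2\varphi(\pi/10)}\omega\ge0.605\,\gamma_K .$$
By Lemma 14, $e_D(K)\ge0.6\gamma_K$. For $p\le1/8$, it follows that $(1-2p)e_D(K)-2p\gamma_K\ge\gamma_K/5$. Lemma 13 applies with $\varepsilon_0=\gamma/10\ge\varepsilon$.

In both cases $\varepsilon_0^{-2}\le2^{O(D)}$. If $d\ge CD^2$ with $C$ large enough, then $1/(4\varepsilon_0^2)\le d^{D/4}/3$ and $d/(D+1)\ge\sqrt d$. Lemma 13 then gives $m/\tau^2\ge d^{D/4}/3$. ∎

### C.2 Proof of Corollary 6

Conditionally on $x$, abstaining costs at least $p$ more than predicting $f(x)$, and predicting $-f(x)$ costs at least $4p$ more. Wherever $\operatorname{sign}\hat a(x)\ne f(x)$, the rule $\hat a$ always takes one of these two actions. Hence, by Theorem 4,
$$p\,\Pr(\operatorname{sign}\hat a\ne f)\le\mathrm{err}_p(\hat a)-\mathrm{err}(f)\le p\varepsilon .$$
The running time is that of Theorem 4 with $L=\log(1/(p\varepsilon\gamma))$. ∎
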